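# One Policy with Logarithmic and Minimax Regret in Universal Lossy Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A backward-adaptive lossy compressor must learn its codebook from what the decoder has seen. Weinberger and Zamir treated this as a multi-armed bandit problem, and obtained regret $\tilde O(T^{m/(m+1)})$ for a reconstruction alphabet of size $m$. We construct a policy whose regret is at most $21\sqrt{mT}$ uniformly over memoryless sources, and is also $O(\log T)$ for each of them, with no regularity assumption. Both orders are optimal. We then show that policies which ignore the reconstructions can approach logarithmic regret, but in general can neither attain it nor approach it while keeping a worst-case regret of order $\sqrt T$.

## I. Introduction

### A. Exploration in Backward Adaptation

A backward-adaptive compressor updates its codebook from information that the encoder and decoder share. In lossless coding this includes the past source symbols. In lossy coding the decoder holds only indices and reconstructions, and learns little about a codeword that is rarely offered. Zamir and Rose [2] pointed out the resulting tension between exploration and exploitation, and Weinberger and Zamir [1] formalized it as a multi-armed bandit (MAB) problem.

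Two kinds of policy are contrasted in [1]. *Natural type selection* (NTS) [3] learns quickly from reconstructions, but its guarantees are asymptotic. MAB policies use only the costs and work at every block length, but their regret bounds grow polynomially. That paper closes by asking whether the advantages of the two can be combined. We show that they can.

### B. The Online Learning Framework

We use the model of [1], with lengths measured in nats. The source symbols $X_t\in\mathcal X$ are independent and identically distributed (IID) with an unknown law. A distortion measure $\rho$ and a level $d$ define the *balls*
$$S(x):=\{y\in\mathcal Y:\rho(x,y)\le d\},$$
which are assumed nonempty. A symbol may be a block of any length.

In round $t$ the policy chooses a distribution $Q_t$ on $\mathcal Y$, and an infinite codebook is drawn IID from $Q_t$. The encoder sends the index $J_t$ of the first codeword in $S(X_t)$, at cost $\ln J_t$. That codeword is the reconstruction $Y_t$.

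The policy knows $\rho$, $d$ and the horizon $T$. It may use shared randomness and the past actions, costs and reconstructions. It is *cost-directed* if it does not use the reconstructions.

Let $F(Q)$ be the expected cost of $Q$, and let $R^*$ be its minimum over the allowed distributions. The pseudo-regret is
$$\mathsf{preg}_T:=\mathbb E\sum_{t=1}^T\Delta(Q_t),\qquad \Delta(Q):=F(Q)-R^*.$$
When $\mathcal Y$ is finite we write $m=|\mathcal Y|\ge2$, and allow the whole simplex $\mathcal P(\mathcal Y)$.

### C. Contributions

For distributions with all entries at least $\eta$, [1, Th. 7] gives
$$\mathsf{preg}_T=O\big((\Gamma T^{m}\log T)^{1/(m+1)}\big),$$
where $\Gamma$ contains the factor $\eta^{-(m+1)}$. Our main result, Theorem 3, removes $\eta$ and gives a single policy for which
$$\mathsf{preg}_T\le21\sqrt{mT}\qquad\text{and}\qquad\mathsf{preg}_T=O(\ln T)$$
for **every** source. The constant in the second bound depends on the source and the distortion measure. The optimal distribution may be non-unique, may lie on the boundary of the simplex, and may satisfy the optimality conditions degenerately. Theorem 4 shows that neither order can be improved.

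Theorem 5 treats cost-directed policies, the class analyzed in [1]. There, every rate that grows faster than $\ln T$ is achievable for all sources, but in general $\ln T$ itself is not. As a building block, Theorem 2 gives regret $O(\sqrt{kT})$ against the best mixture of $k$ distributions on an arbitrary alphabet.

We know of no earlier improvement of [1, Th. 7]. Since $F$ is convex, a natural comparison is bandit convex optimization. For bounded losses it gives $\tilde O(m^{3/2}\sqrt T)$ [4], and a general method cannot beat order $m^{4/3}\sqrt T$ [5]. If the balls were observed, the problem would be close to portfolio selection [6], for which Soft-Bayes [7] is a first-order method with regret $O(\sqrt{mT\log m})$.

Logarithmic regret in structured bandits goes back to [8]. We borrow the pattern of estimating, testing and then committing from [9], [10], which assume finitely many actions and a unique optimum. Switching to a robust policy after a failed test is an idea from [11]. The main difficulty here is to keep the minimax order near sources with flat or degenerate optima, while paying only $O(\ln T)$ at those sources.

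## II. Natural Type Selection as Gradient Estimation

NTS moves the codebook distribution toward the codeword that matched. We first show that, with a weight depending on the index, this move is an unbiased gradient estimate at every block length.

Fix distributions $Q^{(1)},\dots,Q^{(k)}$ and a probability vector $w$. Generate each codeword by drawing a label $a\sim w$ and then sampling from $Q^{(a)}$. Let $Z$ be the label of the matching codeword. Given $(X,J,Y)$, the law of $Z$ depends only on $Y$ and $w$, so a policy can simulate $Z$ from the reconstruction. For finite $\mathcal Y$ we take the $Q^{(a)}$ to be the point masses, so that $w=Q$ and $Z=Y$.

Let $g(p)$ be the expected logarithm of a geometric variable with parameter $p$, with $g(0)=\infty$. Put $p_a(x):=Q^{(a)}(S(x))$. Then $F(w)=\mathbb E\,g(\langle w,p(X)\rangle)$. Define
$$G(w):=-\nabla F(w),\qquad r_a(w):=G_a(w)-\langle w,G(w)\rangle,$$
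$$\omega(j):=j\ln(1+1/j)\in[\ln2,1],\qquad \hat r(a):=\omega(J)\Big(\frac{\mathbb 1\{Z=a\}}{w(a)}-1\Big).$$

**Proposition 1.** *The function $g$ satisfies $g(1)=0$ and, on $(0,1]$,*
$$\ln2\le-pg'(p)\le1,\qquad \tfrac12\le g''(p)\le p^{-2}.\tag{1}$$
*If $F(w)<\infty$, then $\mathbb E[\omega(J)\mathbb 1\{Z=a\}]=w(a)G_a(w)$ whenever $w(a)>0$. Hence $\langle w,G(w)\rangle\in[\ln2,1]$, and $\mathbb E\,\hat r(a)=r_a(w)$ for such $a$.*

*Proof.* Summing tail probabilities gives $g(p)=\sum_{j\ge1}(1-p)^j\ln(1+1/j)$. Therefore
$$-g'(p)=\sum_{j\ge1}\omega(j)(1-p)^{j-1},\qquad g''(p)=\sum_{j\ge2}(j-1)\omega(j)(1-p)^{j-2},$$
which gives (1). Given $X=x$, the event $\{J=j,Z=a\}$ has probability $w(a)p_a(x)(1-\langle w,p(x)\rangle)^{j-1}$. Multiply by $\omega(j)$, sum over $j$ and average over $x$. ∎

Integrating (1) gives, for $0<c\le1$,
$$\ln2\cdot\ln(1/c)\le g(cp)-g(p)\le\ln(1/c).\tag{2}$$

## III. Lossy Compression Algorithms and Their Limits

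### A. Finite Sets of Reconstruction Distributions

*Operation of the algorithm.* We use mirror descent with the square-root potential of [12], [13], whose Bregman divergence is
$$D(u,w):=\sum_a\frac{(\sqrt{u(a)}-\sqrt{w(a)})^2}{\sqrt{w(a)}}.$$
Let $K$ be a closed convex set of probability vectors with all entries at least $1/T$. The algorithm $\mathrm{MD}(K)$ starts at the maximizer $w_1$ of $\sum_a\sqrt{w(a)}$ over $K$. After round $t$ it computes
$$x_t:=\frac{\omega(J_t)}{2\sqrt{T\,w_t(Z_t)}}\le\frac12.$$
It forms $\tilde w_t$ by dividing entry $Z_t$ of $w_t$ by $(1-x_t)^2$, and sets $w_{t+1}:=\arg\min_{w\in K}D(w,\tilde w_t)$.

**Theorem 2.** *Let the alphabets be arbitrary, and let $R^*<\infty$ be the cost of the best mixture of $Q^{(1)},\dots,Q^{(k)}$. For $T\ge2k$ and $K=\{w:\min_aw(a)\ge1/T\}$, the algorithm $\mathrm{MD}(K)$ satisfies*
$$\mathsf{preg}_T\le8\sqrt{kT}+6k\le13\sqrt{kT}.$$

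*Proof outline.* The usual analysis leaves the term $\sum_tx_t$, and the gradients may be very large. However, a large $x_t$ raises a small weight, and we show that the weights can decrease only slowly. See Appendix A. ∎

In comparison with [1, Cor. 3], playing mixtures removes the factors $1/\eta$ and $\sqrt{\log T}$, and the benchmark is stronger.

### B. Finite Alphabets: Exploiting Curvature

Let $\mathcal Y=[m]$, and let $\mathcal S$ be the finite family of distinct balls. We identify a source with the law $P$ of $S(X)$, and denote its support by $\mathcal B_P$. Thus
$$F(Q)=F_P(Q)=\sum_SP(S)\,g(Q(S)).$$
For $\mathcal B\subseteq\mathcal S$, define the seminorm $\|v\|_{\mathcal B}^2:=\sum_{S\in\mathcal B}v(S)^2$, where $v(S)=\sum_{y\in S}v(y)$. Unmarked norms are Euclidean. For $I\subseteq\mathcal Y$, let $U_I$ be uniform on $I$, and let $\mathcal P_\theta(I)$ be the set of distributions on $I$ with all entries at least $\theta$.

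*The optimal set.* If $P\ge\theta$ on $\mathcal B$ and $F(Q)<\infty$, then (1) gives
$$F(Q)-F(u)\le\langle r(Q),u\rangle-\tfrac\theta4\|u-Q\|_{\mathcal B}^2\qquad\text{for all }u\in\mathcal P(\mathcal Y).\tag{3}$$
Let $\mathcal O$ be the set of minimizers of $F$. A distribution $Q^*$ of finite cost belongs to $\mathcal O$ exactly when $r(Q^*)\le0$. In that case (3) yields
$$\Delta(u)\ge-\langle r(Q^*),u\rangle+\tfrac\theta4\|u-Q^*\|^2_{\mathcal B}.\tag{4}$$
All minimizers therefore agree on the balls in $\mathcal B_P$, and share one vector $r^*=r(Q^*)$. With $E_P:=\{y:r^*_y=0\}$, we have
$$\mathcal O=\{Q\in\mathcal P(E_P):\|Q-Q^*\|_{\mathcal B_P}=0\}.$$
Let $I_P\subseteq E_P$ be the union of the supports of the minimizers.

We need two further facts. First, consider distributions that give every ball in $\mathcal B_P$ mass at least $\theta/2$. For these, (1) gives
$$\|r(Q)-r(Q')\|\le\frac C{\theta^2}\|Q-Q'\|_{\mathcal B_P},\qquad \Delta(Q)\le\frac C{\theta^2}\|Q-Q^*\|^2_{\mathcal B_P}\ \text{ if }Q\in\mathcal P(E_P),\tag{5}$$
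where $C$ depends only on $m$ and $\mathcal S$.

Second, Hoffman's theorem [14] bounds the distance to a nonempty polyhedron by a multiple of the constraint violation. The multiple depends only on the constraint matrix. Hence there is $H=H(m,\mathcal S)\ge1$ such that, for all $\mathcal B$, $I$, $\theta\ge0$ and $u,w\in\mathcal P_\theta(I)$,
$$\text{some }u'\in\mathcal P_\theta(I)\text{ has }\ \|u'-w\|_{\mathcal B}=0\ \text{ and }\ \|u-u'\|\le H\|u-w\|_{\mathcal B}.\tag{6}$$

*Estimating the source.* Under $Q_0(y)\propto2^y$, distinct balls have distinct masses. The equations
$$\mathbb P[J>j]=\sum_SP(S)(1-Q_0(S))^j,\qquad 0\le j<|\mathcal S|,\tag{7}$$
therefore form an invertible Vandermonde system, and some bounded function of $J$ is unbiased for $P$. By Hoeffding's inequality, its average $\tilde P$ over $n$ rounds satisfies
$$\mathbb P[\|\tilde P-P\|_\infty>x]\le2|\mathcal S|e^{-nx^2/C_0},\qquad C_0=C_0(m,\mathcal S).\tag{8}$$

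*Operation of the algorithm.* Put $L:=\ln T$. The policy makes an *attempt* with parameter $\lambda=L^{1/4}$. If that attempt is aborted, it makes a fresh one with $\lambda=L^2$. If that is also aborted, it runs the algorithm of Theorem 2. Play ends after $T$ rounds in total. For $T$ below a threshold $T_0(m,\mathcal S)$, the policy uses Theorem 2 from the start.

An attempt uses the parameters
$$\epsilon:=L^{-1/8},\qquad\delta:=\epsilon^{1/4},\qquad q:=\lambda^2/\sqrt T,\qquad T_1:=\lfloor q^{-2}\rfloor.$$
It has four steps, and is aborted if any object below is undefined.

1. **Estimate.** Play $Q_0$ for $\lceil\lambda^4\rceil$ rounds to obtain $\tilde P$. Let $\mathcal B:=\{S:\tilde P(S)>\epsilon^2\}$, and let $\hat P$ be the normalized restriction of $\tilde P$ to $\mathcal B$. Take a minimizer $\tilde Q$ of $F_{\hat P}$, and let $\tilde r$ be the vector $r(\tilde Q)$ computed under $\hat P$. Set
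$$E:=\{y:\tilde r_y\ge-\epsilon\},\qquad\hat{\mathcal O}:=\{Q\in\mathcal P(E):\|Q-\tilde Q\|_{\mathcal B}\le\epsilon\},$$
$$I:=\{y:\max_{Q\in\hat{\mathcal O}}Q(y)\ge\sqrt\epsilon\},\qquad\mathcal N:=\{v\in\mathbb R^I:v(I)=0,\ \|v\|_{\mathcal B}=0\}.$$
Let $\hat Q$ maximize $\min_{y\in I}Q(y)$ over $\hat{\mathcal O}\cap\mathcal P(I)$.

2. **Confirm.** Write $F^E_{P'}(Q):=\sum_{S:S\cap E\ne\emptyset}P'(S)g(Q(S))$. Call a source $P'$ *covered* at level $\theta$ if $P'\ge\theta$ on $\mathcal B$ and $F^E_{P'}$ attains its minimum over $\mathcal P(\mathcal Y)$ in $\mathcal P(E)$. Choose the largest $\theta\ge1/\ln L$ of the form $2^{-j}$ such that:
   - $\hat Q\in\mathcal P_{2\theta}(I)$, and
   - every source with $\|P'-\hat P\|_\infty\le2\theta$ is covered.

   Play $Q_0$ for $\lceil8C_0L/\theta^2\rceil$ new rounds. Abort unless the new estimate is within $\theta$ of $\hat P$ in $\|\cdot\|_\infty$.

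3. **Probe.** Let $v_0=0$, and let $v_1,v_2,\dots$ be an orthonormal basis of $\mathcal N$, fixed in advance for each pair $(\mathcal B,I)$. Put $W_i:=\hat Q+\theta v_i$. Play each $W_i':=(1-\epsilon)W_i+\epsilon U_E$ for $\lceil L/\epsilon^2\rceil$ rounds. Abort unless the average of $\hat r(y)$ lies in $[-\delta,\delta]$ for every $i$ and every $y\in E$.

4. **Run.** Restart the round counter, and set $w_1=\hat Q$ and $\mu:=\theta/(4H^2)$.
   - *Tracking phase.* For $t\le T_1$, play $Q_t=(1-q)w_t+qU_E$. Let $w_{t+1}$ be the Euclidean projection of $w_t+\frac2{\mu t}\hat r_t|_I$ onto $\mathcal P_\theta(I)$.
   - *Sliding phase.* For $t>T_1$, play $\mathrm{MD}(K)$ on the alphabet $E$, where
   $$K:=\{(1-q)w+qU_E:\ w\in\mathcal P(I),\ w-w_{T_1+1}\in\mathcal N\}.$$
   - *Monitor.* In either phase, abort as soon as $M_n>6\sqrt{mT}$, where
   $$M_n:=\max_{u\in\mathcal P(E)}\sum_{t\le n}\Big[\langle\hat r_t,u\rangle-\tfrac\theta4\|u-Q_t\|^2_{\mathcal B}\Big].\tag{9}$$

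In Steps 3 and 4, each nominal distribution $Q$ is implemented as $(1-T^{-4})Q+T^{-4}U_{\mathcal Y}$, so that every cost is finite. If $Y_t\notin E$ in these steps, we set $\hat r_t=0$ and abort.

**Theorem 3.** *For every distortion measure with $|\mathcal Y|=m$, this policy satisfies both of the following.*

*(i) For every source and every $T\ge2m$, $\ \mathsf{preg}_T\le21\sqrt{mT}$.*

*(ii) For every source $P$ there is a finite $C_P$, depending also on $\rho$ and $d$, such that $\mathsf{preg}_T\le C_P\ln T$ for all $T\ge2m$.*

*Proof outline.* For a covered source, (3) makes $M_n$ an observable upper estimate of the regret. This gives (i), whether or not the estimated sets are correct.

For (ii), sliding along $\mathcal N$ is free when the sets are correct, and exploring $E$ costs only $O(q^2)$ per round. The sliding phase controls $M_n$ along $\mathcal N$, and the quadratic term in (9) controls it in the other directions. False alarms are therefore rare. The probes reject harmful errors of Step 1. See Appendix B. ∎

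### C. Lower Bounds and Cost-Directed Policies

Both orders in Theorem 3 are optimal.

**Theorem 4.** *(i) For every $m\ge4$ there is a distortion measure with the following property. For $T\ge m$, every policy has $\mathsf{preg}_T\ge\sqrt{mT}/500$ on some source, even if it may inspect all past codebooks.*

*(ii) For $m=3$ there are a distortion measure and a source $P$ such that every policy with regret $T^{o(1)}$ on each source has regret $\Omega(\ln T)$ on $P$.*

See Appendix C. The next theorem shows what is lost by ignoring the reconstructions.

**Theorem 5.** *(i) For every finite $\mathcal Y$, every distortion measure and every function $\psi(T)\to\infty$, some cost-directed policy has regret $O(\psi(T)\ln T)$ on each source.*

*(ii) In binary lossless coding, no cost-directed policy has regret $O(\ln T)$ on each source. Moreover, if $P_0$ is the uniform source, every cost-directed policy satisfies*
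$$\big(1+\mathsf{preg}_T(P_0)\big)\cdot\sup_P\mathsf{preg}_T(P)\ge cT$$
*for a numerical constant $c>0$.*

See Appendix D. A cost-directed policy with worst-case regret $O(\sqrt T)$ must thus pay $\Omega(\sqrt T)$ on one fixed source. The reconstructions are therefore necessary for Theorem 3.

## IV. Summary and Future Directions

Weighting the NTS update by a function of the index gives an unbiased gradient of the expected length. We used this estimate both to adapt the codebook and to monitor the regret. The resulting policy has the minimax order $\sqrt{mT}$ and logarithmic regret on every source. Cost-directed policies cannot in general have both properties.

The constant $C_P$ may be very large, partly because (7) is poorly conditioned, and we have not tried to make Steps 1–3 computationally efficient. The policy also knows the horizon. Doubling removes this requirement and preserves $O(\sqrt{mT})$, but replaces $\ln T$ by $\ln^2T$. A simple horizon-free policy with both optimal orders remains to be found.

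## Appendix A: Proof of Theorem 2

**Lemma 6.** *For every admissible $K$ on at most $k$ coordinates, every $u\in K$ and every $n$, the algorithm $\mathrm{MD}(K)$ satisfies*
$$\sum_{t\le n}\langle\hat r_t,u\rangle\le4\sqrt{kT}+2\sum_{t\le n}x_t.$$

*Proof.* Put $\beta=1/(2\sqrt T)$. Entrywise, let $s_t=\sqrt{w_t}$ and $\tilde s_t=\sqrt{\tilde w_t}$. The update says that
$$\frac1{s_t(a)}-\frac1{\tilde s_t(a)}=\beta\,\omega(J_t)\frac{\mathbb 1\{Z_t=a\}}{w_t(a)}.$$
Expanding $D$ gives
$$\beta\langle\hat r_t,u\rangle=D(u,w_t)-D(u,\tilde w_t)+D(w_t,\tilde w_t).$$
The last term equals $\beta\omega(J_t)x_t/(1-x_t)\le2\beta x_t$. The Bregman projection satisfies $D(u,w_{t+1})\le D(u,\tilde w_t)$. First-order optimality of $w_1$ gives $D(u,w_1)\le2\sum_a(s_1(a)-\sqrt{u(a)})\le2\sqrt k$. Sum over $t$ and divide by $\beta$. ∎

For the set $K$ of Theorem 2, the optimality conditions of the projection give
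$$s_{t+1}(a)=\max\Big\{T^{-1/2},\ \big(1/\tilde s_t(a)+\nu_t\big)^{-1}\Big\}$$
for some $\nu_t\ge0$. In particular $s_{t+1}\le\tilde s_t$.

A coordinate above the floor has $\tilde s_t(a)-s_{t+1}(a)\ge\nu_tw_{t+1}(a)$. Such coordinates carry mass at least $1-k/T\ge1/2$. Also $\sum_a\tilde s_t(a)\le\sum_as_t(a)+T^{-1/2}$. Hence
$$\sum_as_{t+1}(a)\le\sum_as_t(a)+T^{-1/2}-\nu_t/2,\qquad\text{so}\qquad\sum_t\nu_t\le2(\sqrt T+\sqrt k-1).$$

Next we telescope the logarithms of the weights, a device used in [7]. Since $\ln(\tilde s_t(a)/s_{t+1}(a))\le\nu_t\tilde s_t(a)$,
$$\sum_a\ln s_{t+1}(a)\ge\sum_a\ln s_t(a)+x_t-\nu_t(\sqrt k+T^{-1/2}).$$
The sum of logarithms is largest at the uniform vector $w_1$. Therefore, on every sample path,
$$\sum_tx_t\le2(\sqrt k+T^{-1/2})(\sqrt T+\sqrt k-1)\le2\sqrt{kT}+2k.$$

Let $w^*$ be optimal, and put $u=(1-k/T)w^*+T^{-1}\mathbf 1\in K$. By (2), $\Delta(u)\le2k/T$. Convexity, Proposition 1 and Lemma 6 give
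$$\mathsf{preg}_T\le\mathbb E\sum_t\langle\hat r_t,u\rangle+2k\le8\sqrt{kT}+6k.\qquad∎$$

## Appendix B: Proof of Theorem 3

We first remove the effect of the uniform component in Steps 3 and 4. By (2), every round has regret $O(L)$. Couple the two codebooks by replacing each nominal codeword with probability $T^{-4}$. For large $T$, a ball meeting $E$ has nominal mass at least $1/T$, so its observation changes with probability at most $T^{-3}$. Its expected cost increases by at most $2T^{-4}$.

Up to $o(1)$ in total regret, uniformly in the source, we may therefore use the following model. A ball meeting $E$ is encoded with the nominal distribution. A ball missing $E$ has expected cost $O(L)$ and aborts the attempt.

We also use Freedman's inequality [15]. A martingale that starts at zero, with increments at most $b$ in absolute value and total conditional variance at most $v$, ever exceeds $\sqrt{2v\lambda}+b\lambda$ with probability at most $e^{-\lambda}$.

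In Lemmas 7, 8, 9 and 11, the source $P$ is fixed, constants may depend on $P$, and $T$ is large.

### A. Estimation and Testing

**Lemma 7.** *Let $E=E_P$. For every $P'$ sufficiently close to $P$, the function $F^E_{P'}$ attains its global minimum in $\mathcal P(E)$.*

*Proof.* Suppose that $P_n\to P$ are counterexamples. Let $Q_n$ minimize $F^E_{P_n}$ over $\mathcal P(E)$, and pass to a subsequence with $Q_n\to Q$. Every ball in $\mathcal B_P$ meets $E$. Comparing $Q_n$ with $(1-\gamma)Q^*+\gamma U_E$ and using lower semicontinuity gives $F(Q)\le R^*-\ln(1-\gamma)$ for every $\gamma\in(0,1)$. Thus $Q\in\mathcal O$.

Put $G^n=-\nabla F^E_{P_n}(Q_n)$ and $\kappa_n=\langle Q_n,G^n\rangle$. Since $pg'(p)$ is bounded, $\kappa_n\to\kappa:=\langle Q,G(Q)\rangle$. The contribution of the balls in $\mathcal B_P$ to $G^n_y$ tends to $\kappa+r^*_y$, which equals $\kappa$ for $y\in E$.

Optimality of $Q_n$ gives $G^n_y\le\kappa_n$ on $E$. Each remaining ball contributes the same nonnegative amount to all of its letters, and one of those letters is in $E$. Its contribution must therefore tend to zero. For $y\notin E$ it follows that $G^n_y-\kappa_n\to r_y^*<0$. So $Q_n$ is eventually a global minimizer, a contradiction. ∎

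Call the estimate of Step 1 *accurate* if $\|\tilde P-P\|_\infty\le\epsilon^2$. By (8), it is inaccurate with probability $O(e^{-\lambda})$.

**Lemma 8.** *If the estimate is accurate and $\epsilon$ is small enough, then $(\mathcal B,E,I)=(\mathcal B_P,E_P,I_P)$, $\|\hat P-P\|_\infty=O(\epsilon^2)$, and $\hat Q$ is within $O(\epsilon)$ of $\mathcal O$. The number $\theta$ of Step 2 exists and is bounded below by a positive constant.*

*Proof.* The claims about $\mathcal B$ and $\hat P$ are immediate. Since $F_{\hat P}(\tilde Q)\le\ln m$, the masses $\tilde Q(S)$ for $S\in\mathcal B$ are bounded away from zero. Optimality of $\tilde Q$ then gives
$$\Delta(\tilde Q)\le(F_P-F_{\hat P})(\tilde Q)-(F_P-F_{\hat P})(Q^*)=O(\epsilon^2)\,\|\tilde Q-Q^*\|_{\mathcal B}.$$
By (4), $\|\tilde Q-Q^*\|_{\mathcal B}=O(\epsilon^2)$. Hence $\tilde r=r^*+O(\epsilon^2)$, which gives $E=E_P$ and $\mathcal O\subseteq\hat{\mathcal O}$.

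By (6), every point of $\hat{\mathcal O}$ is within $O(\epsilon)$ of $\mathcal O$, so $I=I_P$. Some point of $\mathcal O$ is positive on all of $I_P$, so the entries of $\hat Q$ on $I$ are bounded below. Lemma 7 now gives the claim about $\theta$. ∎

Call the *plan* $(\mathcal B,E,I,\theta)$ *harmless* if:

- (H1) $P\ge\theta$ on $\mathcal B$;
- (H2) $\mathcal P_\theta(I)$ contains a minimizer of $F$;
- (H3) $E\subseteq E_P$;
- (H4) $\|v\|_{\mathcal B_P}=0$ for all $v\in\mathcal N$.

By Lemma 8, an accurate estimate produces a harmless plan.

**Lemma 9.** *Given an accurate estimate, Steps 2 and 3 have regret $O(L)$ and are passed with probability $1-O(T^{-2})$. Given any estimate whose plan is not harmless, they are passed with probability $O(T^{-2})$.*

*Proof.* By (8), the estimate in Step 2 is within $\theta/2$ of $P$, except with probability $2|\mathcal S|T^{-2}$. Outside that event, Step 2 is passed if Step 1 was accurate, and is failed if $P$ is not covered.

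If some ball in $\mathcal B_P$ misses $E$, it appears during Step 3 except with probability $e^{-\Omega(L^{5/4})}$. We may therefore assume that $P$ is covered and that $F^E_P=F$.

Fix $i$ and $y\in E$, and write $r=r_y(W'_i)$. The variable $\hat r(y)$ has magnitude $O(1/\epsilon)$. Its second moment is at most
$$1+G_y(W_i')/W_i'(y)=O\big((1+|r|)/\epsilon\big).$$
By Bernstein's inequality, its average is within $\max\{\delta,|r|\}/2$ of $r$, except with probability $e^{-\Omega(L\delta^2/\epsilon)}=o(T^{-2})$. Outside that event, the check succeeds if $|r|\le\delta/2$ and fails if $|r|>2\delta$.

For an accurate estimate, $\|W_i'-Q^*\|_{\mathcal B_P}=O(\epsilon)$. By (5), $r=O(\epsilon)$ and $\Delta(W'_i)=O(\epsilon^2)$. This proves the first claim.

For the second claim, suppose that $|r_y(W'_i)|\le2\delta$ for all $i$ and all $y\in E$. It suffices to show that the plan is then harmless. Condition (H1) holds because $P$ is covered.

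Every $S\in\mathcal B_P$ meets $I$. Otherwise a letter $y\in S\cap E$ would have $r_y(W_0')\ge P(S)\ln2/\epsilon-1$. Since $\theta\ge1/\ln L$, (5) now gives $|r_y(W_i)|\le3\delta$ on $E$. As $\mathcal P(E)$ contains a minimizer, (3) and (4) give
$$\Delta(W_i)\le3\delta,\qquad\|W_i-Q^*\|_{\mathcal B_P}=O(\sqrt\delta).$$

Consequently $\min_{\mathcal P(I)}\Delta\le3\delta$ and $\|v_i\|_{\mathcal B_P}=O(\sqrt\delta/\theta)$. Both bounds tend to zero, while the two left-hand sides range over finite sets that do not depend on $T$. Both therefore vanish for large $T$. This proves (H4), and shows that $\mathcal P(I)$ contains a minimizer.

By (6), some minimizer in $\mathcal P(I)$ is within $O(\sqrt\delta)<\theta$ of $\hat Q$. This proves (H2). Finally, (5) gives $|r_y^*|\le3\delta+O(\sqrt\delta/\theta^2)=o(1)$ on $E$, which forces (H3). ∎

### B. The Run

The next lemma is a variant of known high-probability bounds for stochastic gradient descent [16], [17]. We write $\mathbb E_t$ for expectation given the past.

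**Lemma 10.** *Let $K^*\subseteq K$ be nonempty closed convex subsets of a simplex. Let $w_1\in K$, and let $w_{t+1}$ be the projection of $w_t+\frac2{\mu t}\xi_t$ onto $K$. Let $w_t^*$ be the point of $K^*$ nearest to $w_t$, and put $\ell_t=\|w_t-w_t^*\|$. Suppose that, for some $A\ge1$ and all $t\le n$,*
$$\|\xi_t\|\le A\mu,\qquad\langle\mathbb E_t\xi_t,\,w^*_t-w_t\rangle\ge\mu\ell_t^2-A\mu\ell_t/\sqrt t.$$
*Then $\mathbb E\exp\big(t\ell_t^2/(32A^2)\big)\le2$ for all $t\le n+1$.*

*Proof.* Expand the squared distance to $w_t^*$, and use $4A\ell_t/\sqrt t\le\ell_t^2+4A^2/t$. This gives
$$\ell_{t+1}^2\le(1-3/t)\ell_t^2+8A^2/t^2+\ell_t\zeta_t/t,$$
where, given the past, $\zeta_t$ is centered and lies in an interval of length $8A$. Thus $V_t=t\ell_t^2$ satisfies
$$V_{t+1}\le(1-2/t)V_t+16A^2/t+(1+1/t)\ell_t\zeta_t.$$
With $s=1/(32A^2)$, Hoeffding's lemma gives $\mathbb E_te^{s(1+1/t)\ell_t\zeta_t}\le e^{sV_t/t}$. By Jensen's inequality,
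$$\ln\mathbb Ee^{sV_{t+1}}\le(1-1/t)\ln\mathbb Ee^{sV_t}+1/(2t).$$
Since $V_1\le2$, induction bounds these logarithms by $1/2$. ∎

**Lemma 11.** *(a) For a harmless plan, Step 4 has regret $\theta^{-O(1)}(L+\lambda^4)$.*

*(b) Given an accurate estimate, Step 4 is aborted with probability $O(Le^{-\lambda})$.*

*Proof.* We analyze $T$ rounds of the run without stopping, which can only increase the regret.

(a) By (H2) and (H4), every ball in $\mathcal B_P$ has mass at least $\theta/2$ throughout the run. Thus (5) applies.

Take $K^*=\mathcal O\cap\mathcal P_\theta(I)$. In the tracking phase, (4), (6), (H1) and (H4) give $\Delta(w_t)\ge\mu\ell_t^2$. By convexity and (5),
$$\langle r(Q_t),w_t^*-w_t\rangle\ge\mu\ell_t^2-O(q\ell_t/\theta^2).$$
Since $q\le t^{-1/2}$ and $\|\hat r_t|_I\|=O(1/\theta)$, Lemma 10 applies with $A=O(\theta^{-3})$. In particular $\mathbb E\ell_t^2=O(A^2/t)$.

Put $e_t:=\|Q_t-Q^*\|_{\mathcal B_P}$. In the tracking phase, $e_t=O(\ell_t+q)$. In the sliding phase, (H4) gives $e_t=O(\ell_{T_1+1}+q)$. By (H3) and (5), $\Delta(Q_t)=O(e_t^2/\theta^2)$. The total regret is therefore $\theta^{-O(1)}(L+Tq^2)$, and $Tq^2=\lambda^4$.

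(b) Now $(\mathcal B,E,I)=(\mathcal B_P,E_P,I_P)$, and $\theta$ is bounded below. We first list several events whose total failure probability is $O(Le^{-\lambda})$.

By Jensen's inequality, the bound of Lemma 10 also holds for any fixed convex combination of the $V_t$. Apply it to the combination with weights proportional to $t^{-1/2}$, $t\le T_1$, and also to $V_{T_1+1}$. Markov's inequality and Cauchy–Schwarz give
$$\sum_{t\le T_1}e_t=O(\sqrt\lambda/q),\qquad\ell_{T_1+1}+q=O(a),\quad\text{where }a:=\sqrt\lambda\,q.\tag{10}$$

For either phase, let $\Sigma_n\in\mathbb R^E$ be the sum of $\hat r_t$ over the first $n$ rounds of that phase. Each coordinate of $\hat r_t$ has conditional mean $O(e_t)$, magnitude $O(1/q)$ and conditional variance $O(1/q)$. Apply Freedman's inequality on each of the $O(L)$ dyadic ranges of $n$. Then, for all $n$,
$$\|\Sigma_n\|=O\Big(\sum e_t+\sqrt{n\lambda/q}+\lambda/q\Big),\tag{11}$$
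where the sum is over the same $n$ rounds. In the tracking phase the coordinates in $I$ have bounded increments, so there we also have
$$\max_{y\in I}|\Sigma_n(y)|=O(\lambda/q).\tag{12}$$

In the sliding phase, $x_t=O(T^{-1/4})$. Since $G_y(Q_t)\le1+o(1)$ on the event (10), Proposition 1 gives
$$\mathbb E_tx_t=\frac1{2\sqrt T}\sum_{y\in E}\sqrt{Q_t(y)}\,G_y(Q_t)\le\frac{(1+o(1))\sqrt m}{2\sqrt T}.$$
By Freedman's inequality, $2\sum_tx_t\le(1+o(1))\sqrt{mT}$. Lemma 6 then gives
$$\langle\Sigma_n,u'\rangle\le(5+o(1))\sqrt{mT}\qquad\text{for all }n\text{ and all }u'\in K.\tag{13}$$

We now bound the monitor on the event that (10)–(13) hold. Let $u\in\mathcal P(E)$ and put $h=\|u-Q^*\|_{\mathcal B}=O(1)$. By (6), some $u^*\in\mathcal O$ has $\|u-u^*\|\le Hh$. Also
$$\|u-Q_t\|^2_{\mathcal B}\ge h^2/2-e_t^2.$$

For the tracking phase, write $u=u^*+(u-u^*)$ and recall that $u^*$ is supported on $I$. By (10)–(12) and $e_t^2=O(e_t)$, the first $n$ rounds contribute to (9) at most
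$$O(\lambda/q)+O\big(h\sqrt{n\lambda/q}\big)-\theta nh^2/8=O(\lambda/q).$$

For the sliding phase, apply (6) to $u^*$ and $w_{T_1+1}$ in $\mathcal P(I)$. This yields $u'\in K$ with $\|u-u'\|=O(h+a)$. The first $n$ rounds of this phase contribute at most
$$\langle\Sigma_n,u'\rangle+O\Big((h+a)\big(na+\sqrt{n\lambda/q}+\lambda/q\big)\Big)-\theta nh^2/8\ \le\ \langle\Sigma_n,u'\rangle+O(na^2+\lambda/q).$$
Here $na^2\le\lambda^5$ and $\lambda/q=\sqrt T/\lambda$, and both are $o(\sqrt T)$. By (13), $M_n\le(5+o(1))\sqrt{mT}$ throughout the run, so the monitor does not abort. Every ball in $\mathcal B_P$ meets $E$, so there is no other cause to abort. ∎

### C. Completion of the Proof

*Part (i).* Here all constants depend only on $m$ and $\mathcal S$. Steps 1–3 of an attempt last $O(L^8)$ rounds and have regret $O(L^9)$. By (8), a source that is not covered reaches Step 4 with probability $O(T^{-2})$, which contributes $o(1)$.

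Suppose that $P$ is covered. Let $u\in\mathcal P(E)$ be a global minimizer of $F_P^E$, so that $F^E_P(u)\le R^*$. Let $\tau\le T$ be the length of the run, and let $\pi$ be the probability of a ball missing $E$. Such a ball ends the run, so $\pi\,\mathbb E\tau\le1$. These balls thus contribute $O(L)$ in total.

Proposition 1 and (3) hold ball by ball. They therefore apply to $F^E_P$, given the convention $\hat r_t=0$ on balls missing $E$. By optional stopping,
$$\mathbb E\sum_{t\le\tau}\big[F_P^E(Q_t)-F^E_P(u)\big]\le\mathbb EM_\tau\le6\sqrt{mT}+m/q.$$
The last step holds because one round increases $M_n$ by at most $m/q$, which is $o(\sqrt T)$.

Two attempts and Theorem 2 together have regret at most $(20+o(1))\sqrt{mT}$, uniformly in $P$. Choose $T_0$ so that this is at most $21\sqrt{mT}$ for $T\ge T_0$. Theorem 2 covers $2m\le T<T_0$.

*Part (ii).* By Lemmas 9 and 11 and $\theta\ge1/\ln L$, either attempt has regret $O(L^9)$ given any outcome of Step 1. Given an accurate estimate, the first attempt has regret $O(L)$.

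The first attempt is inaccurate or aborted with probability $O(Le^{-L^{1/4}})$. The second is inaccurate or aborted with probability $O(T^{-2})$. Hence
$$\mathsf{preg}_T\le O(L)+O(L^{10}e^{-L^{1/4}})+O(T^{-2}\sqrt T)=O(L).\qquad∎$$

## Appendix C: Proof of Theorem 4

A family of nonempty sets is realized as a family of balls by taking $\mathcal X=\mathcal S$, $\rho(S,y)=\mathbb 1\{y\notin S\}$ and $d=0$. We may assume that the policy has finite regret on the sources considered.

*Part (i).* Form $n=\lfloor m/4\rfloor$ disjoint blocks of letters, each arranged as a $2\times2$ grid. Leftover letters belong to no ball. Label the two diagonals of each block $0$ and $1$. Put $\gamma=\frac18\sqrt{n/T}$.

For $\sigma\in\{0,1\}^n$, the source $P_\sigma$ picks a uniform block $i$. With probability $1-\gamma$, the ball is a uniformly chosen *line* (row or column) of that block. Otherwise it is a *triple*, namely the block with a uniform cell of diagonal $\sigma_i$ removed.

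Fix $Q$. Let $f_{i,b}(Q)$ be the expected cost given block $i$ when $\sigma_i=b$, and let $\hat\sigma_i(Q)$ minimize it over $b$. Let $M$ be the $Q$-mass of the block. If $\hat\sigma_i\ne\sigma_i$, Jensen's inequality gives
$$f_{i,\sigma_i}\ge\tfrac12(f_{i,0}+f_{i,1})\ge(1-\gamma)g(M/2)+\gamma g(3M/4).$$
Splitting the mass $M$ equally over diagonal $1-\sigma_i$ would cost $(1-\gamma)g(M/2)+\gamma g(M)$. Make this change in every such block. By (2) and $\ln2\cdot\ln(4/3)>0.199$,
$$\Delta(Q)\ge\frac{0.199\,\gamma}n\,\big|\{i:\hat\sigma_i(Q)\ne\sigma_i\}\big|.\tag{14}$$

Let $\sigma$ and $\sigma'$ differ only at $i$. Given the codebook, the likelihood of an index is the probability that the ball contains the codeword $Y$ at that index and none of its predecessors. The two likelihoods differ by at most $\gamma/n$, and they differ only if a triple in block $i$ has this property.

A triple is a union of two lines, so in that case some line also has the property. Both likelihoods are then at least $(1-\gamma)/(4n)$. Since $Y$ lies in block $i$ with probability $1/n$, the $\chi^2$ divergence of one round is at most $16\gamma^2/(n(1-\gamma)^2)$.

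The Kullback–Leibler (KL) divergence over $T$ rounds is therefore at most $16/49$. By Pinsker's inequality, the total variation distance is at most $1/2$. For uniform $\sigma$, each guess $\hat\sigma_i(Q_t)$ is thus wrong with probability at least $1/4$. By (14) and $n\ge m/7$, the average regret is at least $0.199\,\gamma T/4\ge\sqrt{mT}/500$.

*Part (ii).* We use the change-of-measure argument of [18], in the form of [19].

**Lemma 12.** *Suppose that $P$ has a unique minimizer $Q^*$, which is not optimal for $P'$. If a policy has regret $T^{o(1)}$ on both sources, then the KL divergence of its history under $P$ from its history under $P'$ is at least $(1-o(1))\ln T$.*

*Proof.* By lower semicontinuity, there are a neighborhood of $Q^*$ and $b>0$ such that $\Delta_{P'}\ge b$ inside it and $\Delta_P\ge b$ outside it. Let $p$ and $p'$ be the probabilities, under the two sources, that the action at a uniformly random time lies inside. Then $p\to1$ and $p'\le T^{-1+o(1)}$. By data processing, the divergence is at least $p\ln(1/p')-\ln2$. ∎

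Let $P$ be uniform on the balls $\{1\}$ and $\{2\}$. Let $P'$ add the letter $3$ to the ball with probability $3/4$. The unique minimizer for $P$ is $Q^*=(\frac12,\frac12,0)$. It is not optimal for $P'$, under which $r_3(Q^*)=\frac14|g'(\frac12)|>0$.

The one-round likelihood ratio of $P$ to $P'$ is at most $4$, so the KL divergence is at most four times the total variation distance. Under the natural coupling, the observations differ only if a codeword $3$ precedes the match. The one-round divergence is therefore at most
$$2\sum_{i=1}^2\frac{Q(3)}{Q(3)+Q(i)}\le C\,\Delta_P(Q).$$
Near $Q^*$, this inequality follows from (4), which gives $\Delta_P(Q)\ge Q(3)\ln2$. Elsewhere $\Delta_P$ is bounded below. The chain rule and Lemma 12 complete the proof. ∎

## Appendix D: Proof of Theorem 5

*Part (i).* We may assume $\psi\le L$. Perform Step 1 with $\lceil\psi L\rceil$ rounds and $\epsilon=\psi^{-1/8}$. This step uses only the indices, which the costs determine. By (8), it is accurate with probability $1-o(T^{-2})$.

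As before, mix every later action with $T^{-4}U_{\mathcal Y}$, and play $U_{\mathcal Y}$ if an instruction is undefined. An inaccurate estimate then contributes $o(1)$, so we assume that the conclusions of Lemma 8 about Step 1 hold.

Declare $S,S'\in\mathcal B$ *tied* if $|\hat Q(S)-\hat Q(S')|\le\sqrt\epsilon$. For large $T$, this holds exactly when $Q^*(S)=Q^*(S')$. Let $3\vartheta$ be the smallest of the numbers $\hat P(S)$ and $\hat Q(S)$ for $S\in\mathcal B$, and $|\hat Q(S)-\hat Q(S')|$ for untied pairs. Then $\vartheta$ is bounded below.

Let $K$ consist of all $Q\in\mathcal P(I)$ that give tied balls equal mass and satisfy $|Q(S)-\hat Q(S)|\le\vartheta$ on $\mathcal B$. For large $T$, $\mathcal O\subseteq K$.

For $Q\in K$, the index is a mixture of geometric laws, one for each class of tied balls. Their parameters are at least $\vartheta$ apart. Inverting the Vandermonde system as in (7) gives functions $\pi_c(J)$, bounded uniformly over $K$, that are unbiased for the probabilities of the classes $c$. Choose a ball $S_c$ from each class, and set
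$$\xi:=-\sum_c\pi_c(J)\,g'(Q(S_c))\,\mathbf 1_{S_c}.$$
Then $\xi$ is bounded, and $\langle\mathbb E\xi,u-Q\rangle=\langle G(Q),u-Q\rangle$ for every $u\in K$.

Play the iterates of Lemma 10 with this $\xi$, with $K^*=\mathcal O$ and $\mu=\vartheta/(4H^2)$. The hypothesis of the lemma follows from convexity, (4) and (6). Together with (5), it gives $\mathbb E\Delta(w_t)=O(1/t)$. The total regret is $O(\psi L)+O(L)$.

*Part (ii).* The optimal action for $P_0$ reveals nothing through its cost, much like the uninformative price in [20]. Write $P_\gamma=(\frac12+\gamma,\frac12-\gamma)$ with $|\gamma|\le\frac14$, and $Q=(\frac12+x,\frac12-x)$. Let $f_\pm$ be the geometric laws with parameters $\frac12\pm x$. Under $P_\gamma$, the index has law $\frac12(f_++f_-)+\gamma(f_+-f_-)$.

With $s=\sqrt{1/4-x^2}$, summing a geometric series gives
$$\sum_j\big(\sqrt{f_+(j)}-\sqrt{f_-(j)}\big)^2=\frac{2(1-2s)}{1-s}\le16x^2.$$
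Bounding KL by $\chi^2$, the one-round divergence from $P_0$ to $P_\gamma$ is at most
$$4\gamma^2\sum_j\frac{(f_+(j)-f_-(j))^2}{f_+(j)+f_-(j)}\le128\gamma^2x^2.$$
By (4), $\Delta_{P_0}(Q)\ge x^2/4$. The divergence between the cost histories is thus at most $512\gamma^2R$, where $R=\mathsf{preg}_T(P_0)$.

Next,
$$F_{P_\gamma}(Q)=F_{P_0}(Q)+\gamma\big[g(\tfrac12+x)-g(\tfrac12-x)\big].$$
This is at least $g(\frac12)$ when $\gamma x\le0$. Taking $x$ to be a small fixed multiple of $\gamma$ shows that its minimum is at most $g(\frac12)-c_1\gamma^2$, for a numerical constant $c_1>0$.

If the regret were $O(\ln T)$ on each source, Lemma 12 would give $512\gamma^2R\ge(1-o(1))\ln T$ for every fixed $\gamma\ne0$. Letting $\gamma\to0$ contradicts $R=O(\ln T)$.

Finally, take $\gamma^2=1/(4096(1+R))$. By Pinsker's inequality, the two histories are within total variation distance $1/4$. Choose the sign of $\gamma$ so that, under $P_0$, the action at a uniformly random time has $\gamma x\le0$ with probability at least $1/2$. Under $P_\gamma$ this probability is at least $1/4$. Hence
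$$\mathsf{preg}_T(P_\gamma)\ge\frac{c_1\gamma^2T}4=\frac{c_1T}{2^{14}(1+R)}.\qquad∎$$
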